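# WHEN DOES SAMPLED DIRECT SEARCH STOP MAKING WRONG DECISIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to analyze direct search under simulation noise is to show that it eventually makes the same decisions as the noise-free method. We determine the sample sizes for which this happens. We consider generating set search with a fixed polling order and a quadratic forcing function whose coefficient avoids a countable set. The objective is $C^3$, with bounded level sets and nondegenerate stationary points, and the noise in a difference over a step $\Delta$ has exact order $\Delta^h$, $0\le h\le1$. Suppose iteration $k$ draws $\lceil a_k\Delta_k^{2h-4}\rceil$ fresh samples, with $a_k$ nondecreasing. For almost every starting point, the number of wrong decisions is almost surely finite if $\sum_k a_k^{-1/2}<\infty$, and almost surely infinite otherwise. Light tails do not move this threshold. From a random starting point, a sequential rule that knows the variance bound replaces $a_k\gg k^2$ by a factor of order $\ln k$ in probability.

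## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^p}\ \{F(x):=E[f(x,\xi)]\}, \tag{1}$$

where only simulated values of $f$ are available. Generating set search (GSS; Kolda, Lewis, and Torczon 2003) compares the current point with finitely many points at a step length $\Delta_k$. To apply it to (1), one replaces $F$ at iteration $k$ by an average of $N_k$ samples.

Kim and Zhang (2010) compare this method with a counterpart that knows $F$. They bound the probability of a wrong comparison in terms of the margin $\tau_k$, the distance of the true comparisons from a tie. They deduce that suitable sample sizes, which depend on the problem and the starting point, leave only finitely many errors. To obtain usable rules, they substitute $\Delta_k$ for $\tau_k$. Chebyshev's inequality then suggests $N_k\propto k^\alpha/\Delta_k^2$ with $\alpha>1$, and Chernoff's bound suggests $N_k\propto\ln k/\Delta_k^2$. How small does the margin really become, and which rules really end the errors?

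Other analyses avoid the margin by tolerating errors near ties. Sriver, Chrissis, and Abramson (2009) use ranking and selection with an indifference zone. Dzahini (2022) and Rinaldi, Vicente, and Zeffiro (2024) control the estimation error relative to a power of $\Delta_k$. Ding, Rinaldi, and Vicente (2025) use a sequential test that may err with probability near $1/2$ close to a tie. For trust-region methods, Ha, Shashaani, and Pasupathy (2024) use $\Delta_k^{-4}$, $\Delta_k^{-3}$ or $\Delta_k^{-2}$ samples, according to the regularity of the noise, times a slowly varying factor. These works establish convergence or complexity, but do not determine whether wrong decisions cease. We know of no earlier necessary and sufficient condition for that.

We give such a condition for fixed-order polling, under assumptions A1–A4 below and for almost every starting point. The margin falls below $\Delta_k^2/k$ infinitely often, but eventually exceeds $\Delta_k^2/k^{1+\varepsilon}$. Consequently, even with smooth sample paths and common random numbers, the polynomial rule needs $\alpha>2$ to end the errors, and the logarithmic rule does not end them. A decision here is wrong if it differs from the exact decision under the same polling order. Section 3 compares this with the more forgiving event of Kim and Zhang.

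The proofs use ideas from dynamical systems. Rescaling a search algorithm to obtain a dynamical system is the approach of Pronzato, Wynn, and Zhigljavsky (2000). Series tests for visits of expanding maps to shrinking targets appear in Philipp (1967). Our inequality (8) is of the type introduced by Lasota and Yorke (1973), and the role of multiplicity for piecewise affine maps is known from Buzzi (1997) and Tsujii (2001). Those results concern orbits of one fixed map. Here noise may choose either branch near every discontinuity, so we must control all the resulting orbits at once.

Section 2 describes GSS, and Section 3 its sampled version. Section 4 proves the series tests for margins and for wrong decisions. Section 5 treats specific sample size rules and sequential sampling.

## 2 DIRECT SEARCH METHOD

Fix nonzero vectors $d_1,\dots,d_m$ that positively span $\mathbb R^p$, factors $0<\theta<1\le\phi$, an initial step $\Delta_0>0$, and the forcing function $\rho(t)=ct^2$ with $c>0$. Define the *slacks* and the *normalized margin* by

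$$u_i(x,\Delta)=c+\frac{F(x+\Delta d_i)-F(x)}{\Delta^2},\qquad \mu_k=\min_i|u_i(x_k,\Delta_k)|.$$

Direction $d_i$ gives sufficient decrease when $u_i<0$. In the absence of ties, $\tau_k=\Delta_k^2\mu_k$.

An iteration has an *outcome* $o\in\{1,\dots,m+1\}$.

- **Successful iteration** ($o\le m$). Set $x_{k+1}=x_k+\Delta_kd_o$ and $\Delta_{k+1}=\phi\Delta_k$.
- **Unsuccessful iteration** ($o=m+1$). Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

The directions $d_i$ with $i<o$ are *rejected*. The *exact outcome* is the first $i$ with $u_i<0$, or $m+1$ if there is none. A *run* is the sequence of states produced by an infinite sequence of outcomes. A finite sequence of outcomes is a *word*. A word $w$ leads to the state $(x_0+s_w,\Delta_w)$, where $s_w$ and $\Delta_w$ do not depend on $x_0$.

For $t\ge0$, call an outcome $o$ *$t$-admissible* if

$$u_i\ge-t\ \text{ for all }i<o,\qquad\text{and}\qquad u_o\le t\ \text{ if }o\le m. \tag{2}$$

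If $\min_i|u_i|>t$, only the exact outcome is $t$-admissible. For a nonnegative sequence $\eta$, an *$\eta$-run* is a run whose outcome at each iteration $k$ is $\eta_k$-admissible.

**A1.** $F$ is $C^3$, its sublevel sets are bounded, and its Hessian is nonsingular at every stationary point.

Under A1 there are at most countably many stationary points. For a stationary point $x^*$ and an integer $R\ge2$, put $\lambda=1-1/R$. A run is *$(x^*,R)$-regular* if

$$\|x_k-x^*\|\le R\Delta_k,\qquad \Delta_{k+n}\le R\lambda^n\Delta_k\qquad(k,n\ge0). \tag{3}$$

It is *regular* if this holds for some pair $(x^*,R)$. The following lemma adapts standard local arguments (see Dolan, Lewis, and Torczon 2003). Throughout, $C$ denotes a constant that does not depend on $k$.

**Lemma 1.** *Assume A1. If $\eta_k\to0$, then every $\eta$-run is regular.*

*Proof.* For large $k$ we have $\eta_k\le c/2$, so each success lowers $F$ by at least $c\Delta_k^2/2$. The iterates therefore stay in a compact sublevel set, and $F(x_k)$ eventually decreases to a limit $F_\infty$. Moreover,

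$$\Delta_{k+1}^2\le\theta^2\Delta_k^2+(2\phi^2/c)\,(F(x_k)-F(x_{k+1})).$$

Summation gives, for large $k$,

$$\Sigma_k:=\sum_{l\ge k}\Delta_l^2\le C\big(\Delta_k^2+F(x_k)-F_\infty\big). \tag{4}$$

Hence $\Delta_k\to0$, and infinitely many iterations are unsuccessful.

At a late unsuccessful iteration, (2) gives $\nabla F(x_k)^Td_i\ge-C\Delta_k$ for all $i$. Positive spanning yields $\|\nabla F(x_k)\|\le C\Delta_k$. The sublevel set contains finitely many stationary points, all nondegenerate, so one of them, $z_k$, satisfies $\|x_k-z_k\|\le C\Delta_k$. The values $F(z_k)$ lie in a finite set and tend to $F_\infty$, so they eventually equal it. Thus $F(x_k)-F_\infty\le C\Delta_k^2$.

This bound extends to all large $k$: if $k'\le k$ is the latest unsuccessful iteration, then $F(x_k)\le F(x_{k'})$ and $\Delta_k\ge\theta\Delta_{k'}$. After enlarging $C$, (4) gives $\Sigma_k\le C\Delta_k^2$ for every $k$. Therefore $\Sigma_{k+1}\le(1-1/C)\Sigma_k$, and

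$$\Delta_{k+n}^2\le C(1-1/C)^n\Delta_k^2.$$

Summing the step lengths shows that $x_k$ lies within $O(\Delta_k)$ of a limit $x^*$. The gradient bound shows that $x^*$ is stationary. Now (3) holds for $R$ large enough. □

## 3 THE GSS METHOD WITH SAMPLE AVERAGES

**Algorithm 1.** At iteration $k=0,1,\dots$:

- **Step 1.** Choose a sample size $N_k=n(k,\Delta_k)\ge1$, where $n$ is a given function. Let $\bar F_k$ be the average of $f(\cdot,\xi)$ over $N_k$ samples.
- **Step 2.** Compute the slacks $\hat u_i$ with $\bar F_k$ in place of $F$. Apply the outcome given by the first $i$ with $\hat u_i<0$, or $m+1$ if there is none.

Samples are *fresh* if every iteration uses its own independent stream. They are *reused* if iteration $k$ takes the first $N_k$ terms of a single i.i.d. sequence. The decision at iteration $k$ is *wrong* if its outcome is not the exact outcome at $(x_k,\Delta_k)$.

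The error event $E_k$ of Kim and Zhang implies a wrong decision. Unlike ours, it forgives exact ties, and it forgives passing over one acceptable direction to take another. Our finiteness results therefore also hold for $E_k$.

Our infiniteness results carry over to $E_k$ when $p=1$, the directions are $\pm1$, and $F$ is strictly convex. In that case $u_1+u_2\ge2c$, so at most one direction is acceptable, and only countably many $x_0$ can lead to a tie. We do not claim the infiniteness results for $E_k$ in general.

## 4 THE ANALYSIS OF THE ALGORITHM

Let $\mathscr C$ be the subfield of $\mathbb R$ generated by $\theta$, $\phi$, the entries of the $d_i$, and the entries of the Hessians at the stationary points. It is countable. Let $Y_i(x,\Delta)$ be $f(x+\Delta d_i,\xi)-f(x,\xi)$ minus its mean, and fix $h\in[0,1]$.

**A2.** $c\notin\mathscr C$.

**A3.** $E[Y_i(x,\Delta)^2]\le\sigma^2\Delta^{2h}$ for all $i$, $x$ and $\Delta>0$.

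**A4.** For each stationary point $x^*$ there are $\kappa,\varepsilon>0$ such that $E|Y_i(x,\Delta)|\ge\kappa\Delta^h$ for all $i$, whenever $\|x-x^*\|\le\varepsilon$ and $\Delta\le\varepsilon$.

Smooth sample paths with common random numbers and noisy directional derivatives correspond to $h=1$. Independent simulation at different points corresponds to $h=0$, with $\xi$ a family of independent variables indexed by $x$. Joint measurability of $f$ is not needed, since only countably many points can be reached from a given $x_0$.

### 4.1 The Margin

Fix $x^*$ and $R$, and write $H=\nabla^2F(x^*)$. In the variable $y=(x-x^*)/\Delta$, the outcomes act by $y\mapsto(y+d_o)/\phi$ and $y\mapsto y/\theta$. The slacks of the quadratic model at $x^*$ are the affine functions

$$\ell_i(y)=c+d_i^THy+\tfrac12d_i^THd_i.$$

*Model admissibility* means (2) with $\ell_i$ in place of $u_i$. A word is *contracting* if its step lengths satisfy the second inequality in (3). Consecutive subwords of a contracting word are contracting.

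We first show that ties produce only boundedly many branches, however long we wait.

**Lemma 2.** *Assume A1 and A2. There is $M<\infty$ such that, for every $n$, some $r>0$ has the following property. For each cube $Q$ of side $r$ that meets $\{\|y\|\le R\}$, at most $M$ contracting words of length $n$ are model $r$-admissible at every step from some $y\in Q$.*

*Proof.* For each ordered $(p+1)$-tuple $d^{(0)},\dots,d^{(p)}$ of poll directions, with repetitions allowed, fix a nontrivial relation $\sum_j\beta_jd^{(j)}=0$ with all $\beta_j\in\mathscr C$. There are finitely many tuples. Choose an integer $J$ such that, for each of them, $R\lambda^J\sum_j|\beta_j|$ is smaller than the absolute value of the first nonzero $\beta_j$.

Follow a contracting word from a point $y$. After $l$ outcomes the state is $(y+s_l)/\delta_l$, where $\delta_l=\Delta_l/\Delta_0\in\mathscr C$ and $s_l\in\mathscr C^p$. A tie $\ell_i=0$ at time $l$ implies

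$$d_i^THy+c\,\delta_l\in\mathscr C.$$

Suppose that ties occur at more than $pJ$ times. Select tie times $l_0<\dots<l_p$ at least $J$ apart, and apply the relation for their directions. The terms in $y$ cancel, leaving $c\sum_j\beta_j\delta_{l_j}\in\mathscr C$. By the choice of $J$, the first nonzero term of this sum dominates the rest. The sum is thus a nonzero element of $\mathscr C$, which contradicts A2.

Now consider the tree of contracting words that are model $0$-admissible from $y$. It branches only at ties, so each path has at most $pJ$ branching nodes. Hence it has at most $M=(m+1)^{pJ}$ nodes at each depth.

If the lemma failed for some $n$, there would be cubes with $r\to0$, each admitting $M+1$ words. Along a subsequence the words are the same and the cubes converge to a point $y$. The inequalities (2) are closed, so all $M+1$ words are model $0$-admissible from $y$. This is a contradiction. □

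**Proposition 3.** *Assume A1 and A2, and let $\sum_k\eta_k<\infty$. For fixed $x^*$ and $R$ there is $C$ such that, for all $k\ge0$ and $t\ge0$, the starting points of $(x^*,R)$-regular $\eta$-runs with $\mu_k\le t$ lie in a set of volume at most $C(t+\lambda^k)$.*

*Proof.* Along such a run, Taylor's theorem and (3) give $|u_i(x_k,\Delta_k)-\ell_i(y_k)|\le C_0\lambda^k$, with $C_0$ independent of the run. Put $\eta_k'=\eta_k+C_0\lambda^k$, which is summable.

For a contracting word $w$ of length $k$, let $K_w$ be the set of $x_0$ such that, on following $w$, we have $\|y_l\|\le R$ for $l\le k$ and the outcome at each $l<k$ is model $\eta_l'$-admissible. Each $y_l$ is affine in $x_0$, so $K_w$ is compact and convex. It shrinks when $w$ is extended. It contains the starting point of every $(x^*,R)$-regular $\eta$-run that begins with $w$.

Let $\operatorname{per}(K)$ denote the surface area of a compact convex set $K$, taken to be zero if $K$ has empty interior. For $p=1$ it counts endpoints. Surface area is monotone under inclusion of convex sets, and it bounds the area of every hyperplane section of a convex body. Define

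$$V_k=\sum_{|w|=k}\operatorname{vol}(K_w),\qquad Z_k=\sum_{|w|=k}\Delta_w\operatorname{per}(K_w).$$

For given $w$, the condition $|\ell_i(y_k)|\le t$ confines $x_0$ to a slab of width $2t\Delta_w/\|Hd_i\|$. Since $Hd_i\ne0$,

$$\sum_{|w|=k}\operatorname{vol}\{x_0\in K_w:\min_i|\ell_i(y_k)|\le t\}\le C_1tZ_k. \tag{5}$$

Applying (5) with $t+C_0\lambda^k$, we see that it suffices to bound $Z_k$.

A point of $K_w$ with $\min_i|\ell_i(y_k)|>\eta_k'$ lies in the set of at most one extension of $w$ by a single outcome. Any other point lies in at most $m+1$ of them. Thus

$$V_{k+1}\le V_k+mC_1\eta_k'Z_k. \tag{6}$$

Next, cut a convex body $K$ by a grid of closed cubes $Q$ of side $a$. The areas of parallel sections of $K$ form a unimodal function, by the Brunn–Minkowski inequality. Their sum over the grid hyperplanes normal to one axis is therefore at most $\operatorname{per}(K)+\operatorname{vol}(K)/a$. Each section borders cubes on two sides, so

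$$\operatorname{per}(K)\le\sum_Q\operatorname{per}(K\cap Q)\le(1+2p)\operatorname{per}(K)+\frac{2p}{a}\operatorname{vol}(K). \tag{7}$$

The first inequality holds because the boundaries of the pieces with nonempty interior cover the boundary of $K$.

Choose $n$ with $(1+2p)MR\lambda^n\le1/2$, and then take $r$ from Lemma 2. Let $k$ be so large that $\eta_l'\le r$ for all $l\ge k$. For each contracting word $w$ of length $k$, use a grid of side $r\Delta_w$. By Lemma 2, each cube meets $K_{w'}$ for at most $M$ contracting extensions $w'$ of length $k+n$. Therefore

$$\sum_{w'}\operatorname{per}(K_{w'})\le\sum_Q\sum_{w'}\operatorname{per}(K_{w'}\cap Q)\le M\sum_Q\operatorname{per}(K_w\cap Q).$$

Since $\Delta_{w'}\le R\lambda^n\Delta_w$, (7) gives

$$Z_{k+n}\le\tfrac12Z_k+C_2V_k. \tag{8}$$

Put $V_k^*=\max_{l\le k}V_l\ge V_0>0$. Induction in (8) gives $Z_k\le C_3V_k^*$ for all $k$, where $C_3\ge2C_2$ also covers the finitely many initial indices. Then (6) gives $V_{k+1}^*\le(1+mC_1C_3\eta_k')V_k^*$. As $\eta'$ is summable, both $V_k^*$ and $Z_k$ are bounded. □

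Recall that a set is *meager* if it is a countable union of nowhere dense sets.

**Theorem 4.** *Assume A1.*

*(a) If A2 holds and $\sum_k\eta_k<\infty$, then for almost every $x_0$, every $\eta$-run from $x_0$ has $\mu_k>\eta_k$ for all large $k$.*

*(b) Let $\eta$ be positive and nonincreasing. Let $S$ be the set of $x_0$ whose exact run rejects a direction with $u_i(x_k,\Delta_k)\le\eta_k$ for only finitely many $k$. Then $S$ is meager. If $\sum_k\eta_k=\infty$, it also has volume zero.*

*Proof.* (a) Apply Proposition 3 with $t=\eta_k$ and the Borel–Cantelli lemma. By Lemma 1, the countably many pairs $(x^*,R)$ cover all $\eta$-runs.

(b) We may assume $\eta_k\le1$. By Lemma 1, $S$ is a countable union of sets $S'$ of the following kind. The exact runs from $S'$ are $(x^*,R)$-regular for one pair $(x^*,R)$, they share their first $k_0$ outcomes, and their rejected slacks exceed $\eta_k$ for all $k\ge k_0$.

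These runs stay in a fixed ball and have $\Delta_k\le R\Delta_0$. In that range $\|\nabla_xu_i(x,\Delta)\|\le L/\Delta$ for some $L\ge1$. Suppose the runs from $x,x'\in S'$ first differ at iteration $k$. One accepts a direction that the other rejects, so the two slacks differ by more than $\eta_k$. The two current points differ by $x-x'$. Hence

$$\|x-x'\|\ge\eta_k\Delta_k/L. \tag{9}$$

Let $r_j=2^{-j}\Delta_0$ for $j\ge1$, and choose an integer $q$ with $R\lambda^q\le1/2$. Each run first has $\Delta_k\le r_j$ at some $k\le qj$. Group the points of $S'$ by their outcomes before that iteration. There are finitely many groups. By (3), each has diameter at most $2Rr_j$. By (9), different groups are at distance at least

$$g_j=\eta_{qj}r_j/L.$$

A ball in the closure of $S'$ is connected, so it lies in the closure of a single group for every $j$. This is impossible, and so $S'$ is nowhere dense.

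Write $\Gamma^t$ for the open $t$-neighborhood of a set $\Gamma$. If $\Gamma$ is a group, then $\Gamma^{g_j/4}$ lies in a ball of radius $3Rr_j$. The Brunn–Minkowski inequality gives

$$\operatorname{vol}(\Gamma^{g_j/2})\ge\Big(1+\frac{g_j}{12Rr_j}\Big)\operatorname{vol}(\Gamma^{g_j/4}).$$

The sets $\Gamma^{g_j/2}$ are disjoint, and $g_{j+1}\le g_j/2$. Hence the finite numbers $v_j=\operatorname{vol}((S')^{g_j/2})$ satisfy

$$v_j\ge\Big(1+\frac{\eta_{qj}}{12RL}\Big)v_{j+1}.$$

If $\sum_k\eta_k=\infty$, monotonicity gives $\sum_j\eta_{qj}=\infty$. Then $v_j\to0$, so $S'$ is null. □

Take $\eta_k=(k+1)^{-1}$ in (b) and $\eta_k=(k+1)^{-1-\varepsilon}$ in (a). Under A1 and A2, the exact run from almost every $x_0$ satisfies

$$\limsup_{k\to\infty}\frac{\ln(\Delta_k^2/\tau_k)}{\ln k}=1.$$

### 4.2 Wrong Decisions

**Theorem 5.** *Assume A1 and A3, and let $a_k>0$.*

*(a) Suppose that A2 holds, samples are fresh, $N_k\ge a_k\Delta_k^{2h-4}$, and $\sum_ka_k^{-1/2}<\infty$. Then for almost every $x_0$, Algorithm 1 makes finitely many wrong decisions w.p.1.*

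*(b) Suppose that A4 holds, samples are fresh or reused, and $a_k$ is nondecreasing. Suppose also that $N_k\to\infty$ and $N_k=O(a_k\Delta_k^{2h-4})$ along each regular run. Then, outside a meager set of $x_0$, Algorithm 1 makes infinitely many wrong decisions w.p.1. If $\sum_ka_k^{-1/2}=\infty$, the exceptional set also has volume zero.*

*Proof.* (a) Let $X_k=\max_i|\hat u_i-u_i|$ at iteration $k$, and let $P_k$ denote probability given the past. Chebyshev's inequality gives $P_k(X_k\ge t)\le m\sigma^2/(a_kt^2)$.

Take auxiliary independent uniform variables $U_k'$ on $(0,1)$, and set

$$U_k=\big[P_k(X_k>t)+U_k'\,P_k(X_k=t)\big]_{t=X_k}.$$

This is the randomized probability integral transform. Each $U_k$ is uniform given the past, so the $U_k$ are i.i.d. The tail bound implies

$$X_k\le\eta_k:=\sigma\sqrt{m/(a_kU_k)}.$$

Thus Algorithm 1 produces an $\eta$-run. The law of $\eta$ does not depend on $x_0$. Since $E[U_k^{-1/2}]=2$, the sequence $\eta$ is summable w.p.1.

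Let $\mathscr B$ be the set of pairs $(x_0,\eta)$ for which some $\eta$-run from $x_0$ has $\mu_k\le\eta_k$ infinitely often. It is the projection of a Borel set along the space of outcome sequences, so it is universally measurable. By Theorem 4(a), its section at each summable $\eta$ is null. Fubini's theorem gives $P((x_0,\eta)\in\mathscr B)=0$ for almost every $x_0$. Finally, the decision is correct whenever $\mu_k>\eta_k$.

(b) For each word $w$ and integer $q\ge1$, apply Theorem 4(b) with initial step $\Delta_w$ and the sequence $(q^{-1}a_{|w|+k}^{-1/2})_{k\ge0}$. Translate the exceptional set by $-s_w$. The union of these countably many sets is meager, and it is null in the divergent case. Fix $x_0$ outside it.

Fix $w$, and consider the deterministic run that follows $w$ and takes exact outcomes afterwards. It is regular by Lemma 1, so $N_k\le B^2a_k\Delta_k^{2h-4}$ along it for some $B$. Let $G_k$ be the event that the sample for iteration $k$, applied at the $k$th state of this run, gives a wrong outcome.

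Let $\bar Y$ be the average of $N$ independent copies $Y^{(j)}$ of $Y_i(x_k,\Delta_k)$. Symmetrization, Khintchine's inequality with constant $1/\sqrt2$, and the Cauchy–Schwarz inequality give

$$E|\bar Y|\ge\frac1{2\sqrt2\,N}E\Big(\sum_j(Y^{(j)})^2\Big)^{1/2}\ge\frac{E|Y^{(1)}|}{2\sqrt{2N}}.$$

Since $\bar Y$ is centered, its negative part has mean at least $\kappa\Delta_k^h/(6\sqrt N)$ for large $k$, by A4. Its second moment is at most $\sigma^2\Delta_k^{2h}/N$. The Paley–Zygmund inequality with $N=N_k$ now yields

$$P\Big(\hat u_i-u_i<-\frac{\kappa}{12B\sqrt{a_k}}\Big)\ge\frac{\kappa^2}{144\sigma^2}. \tag{10}$$

Choose $q\ge12B/\kappa$. For infinitely many $k$, the deterministic run rejects a direction $d_i$ with $u_i\le q^{-1}a_k^{-1/2}$. On the event in (10) we then have $\hat u_i<0$, so the sampled outcome is at most $i$ and is wrong. Hence $P(G_k\text{ i.o.})\ge\kappa^2/(144\sigma^2)$.

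With fresh samples, $\{G_k\text{ i.o.}\}$ is a tail event. With reused samples it is invariant under finite permutations, because $N_k\to\infty$. By the Kolmogorov or Hewitt–Savage law, its probability is one. So the probability that Algorithm 1 follows $w$ and never errs again is zero. A union over all words completes the proof. □

**Corollary 6.** *Assume A1–A4 and fresh samples. Let $N_k=\lceil a_k\Delta_k^{2h-4}\rceil$ with $a_k$ positive and nondecreasing. For almost every $x_0$,*

$$P(\text{finitely many wrong decisions})=\begin{cases}1,&\sum_ka_k^{-1/2}<\infty,\\[2pt] 0,&\sum_ka_k^{-1/2}=\infty.\end{cases}$$

## 5 SAMPLE SIZE RULES

### 5.1 Predetermined Sample Sizes

Assume A1–A4 and fresh samples. Table 1 applies the results to the two rules of Kim and Zhang and to a family on either side of the threshold. For $h<1$, the first three rules satisfy $N_k=O(\Delta_k^{2h-4})$ along regular runs, because $\Delta_k$ decays geometrically. Theorem 5(b) then applies with $a_k=1$. The other entries follow from Corollary 6.

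Table 1: Number of wrong decisions, w.p.1 for almost every $x_0$ and for any $b>0$.

| $N_k$ for $k\ge2$, rounded up | $h=1$ | $h<1$ |
|---|---|---|
| $b\ln k/\Delta_k^2$ | infinite | infinite |
| $bk^\alpha/\Delta_k^2$, $1<\alpha\le2$ | infinite | infinite |
| $bk^\alpha/\Delta_k^2$, $\alpha>2$ | finite | infinite |
| $bk^2(\ln k)^\beta\Delta_k^{2h-4}$, $\beta\ge0$ | finite iff $\beta>2$ | finite iff $\beta>2$ |

The value $\alpha=1.2$ used in their experiments belongs to the second row. The table is the same for bounded noise as for noise with only a finite variance.

Infinitely many errors need not prevent convergence. For $h=1$ and $\alpha>1$, Chebyshev's inequality and the Borel–Cantelli lemma give $X_k\to0$ w.p.1. Lemma 1 then gives convergence to a stationary point from every $x_0$.

The words "almost every" cannot be removed by sampling more heavily. Only finitely many step lengths are possible at iteration $k$, so every rule $n(k,\Delta_k)$ is bounded by $a_k\Delta_k^{2h-4}$ for some nondecreasing $a_k$. If its sample sizes diverge along regular runs, Theorem 5(b) shows that it errs forever from a dense set of starting points.

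### 5.2 Sequential Sampling

A convergent series in Corollary 6 forces $a_k/k^2\to\infty$. A sequential rule can instead reserve its largest samples for the iterations with small margins. We use a standard doubling procedure, which requires knowledge of $\sigma$ and $h$.

**Algorithm 2.** At iteration $k$, run stages $j=1,2,\dots$:

- **Step 1.** From fresh samples, estimate all slacks to within $2^{-j}$, with conditional failure probability at most $(k+2)^{-2}2^{-j}$. Under A3, the median of means (Nemirovsky and Yudin 1983) does this with $O\big((1+4^j\Delta_k^{2h-4})(j+\ln(k+2))\big)$ samples.
- **Step 2.** If $|\hat u_i|>2^{-j}$ for all $i$, end the iteration and choose the outcome from the signs of the $\hat u_i$.

**A5.** For every $i$ and every reachable step length $\Delta$, the set $\{x:u_i(x,\Delta)=0\}$ has volume zero.

A measurable function has at most countably many level sets of positive volume. Thus A5, like A2, excludes only countably many $c$.

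**Theorem 7.** *Assume A1–A3 and A5. Let $x_0$ have a density and be independent of the samples. Then w.p.1 every iteration of Algorithm 2 ends and only finitely many decisions are wrong. If $T_k$ is the total number of samples through iteration $k$, then $T_k\Delta_k^{4-2h}/\ln k$, $k\ge2$, is bounded in probability.*

*Proof.* By A5, w.p.1 no reachable state has a tie. An accurate stage with $2^{1-j}<\mu_k$ ends iteration $k$. The failure probabilities are summable over $k$ and $j$, so only finitely many stages are inaccurate. Hence every iteration ends, and all late decisions are correct.

It follows that, w.p.1, there is an integer $K$ such that all stages are accurate from iteration $K$ on and the run is an $\eta$-run with $\eta_k=K\,1_{\{k<K\}}$. By Lemma 1, it is $(x^*,R)$-regular for some pair. There are countably many triples $(K,x^*,R)$, so it suffices to work on the event corresponding to one of them.

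For $l\ge K$, the last stage $j$ of iteration $l$ satisfies $2^j\le2+4/\mu_l$. Also $\Delta_l\le R\Delta_0$. The number $N_l$ of samples in that iteration is therefore at most $C(1+\mu_l^{-3})\Delta_l^{2h-4}\ln(l+2)$. By (3),

$$N_l\,\Delta_k^{4-2h}\le C\lambda^{2(k-l)}(1+\mu_l^{-3})\ln(k+2)\qquad(K\le l\le k). \tag{11}$$

Proposition 3 and the Borel–Cantelli lemma give $\mu_l>l^{-2}$ for all large $l$, w.p.1. So the iterations $l<k/2$ contribute $o(1)$ to $T_k\Delta_k^{4-2h}$.

Now fix $t\in(0,1)$. By Proposition 3, we have $\mu_l>t\lambda^{(k-l)/2}$ for all $k/2\le l\le k$, unless $x_0$ lies in a set of volume at most $C(t+\lambda^{k/2})$. Outside that set, for $k\ge2K$, (11) bounds the contribution of these iterations by $Ct^{-3}\ln(k+2)$. Since $x_0$ has a density, the probability of that set tends to zero as $t\to0$ and $k\to\infty$. □

## 6 CONCLUSIONS

Under A1–A4, a series test decides, for almost every starting point, whether fixed-order GSS with fresh samples eventually agrees with the exact method. The threshold is set by how often the iterates approach ties, and stronger tail assumptions do not lower it. Predetermined rules of the form in Corollary 6 need a factor larger than $k^2$, whereas sequential sampling needs at most a logarithmic factor in probability.

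Three questions remain open. We do not know whether A2 can be removed from the finiteness results, or under what conditions they extend to reused samples. We also do not know whether the infiniteness results hold for the forgiving event $E_k$ in every dimension.
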